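# Optimal Ontology Modules for Fact and Query Inseparability

Claude

*Autonomous unpublished manuscript*

## Abstract

A module of an ontology is a subset with the same consequences of a chosen kind over a signature $\Sigma$. Armas Romero, Kaminski, Cuenca Grau and Horrocks reduce module extraction to datalog reasoning by means of *module settings*. Their settings are optimal among uniform families for implication and classification inseparability, but not for fact and query inseparability. We prove that optimal uniform families exist in both remaining cases, for ontologies of disjunctive existential rules with equality kept outside $\Sigma$. Optimal settings are necessarily large: for constant-free ontologies, a predicate of arity $n\ge2$ in $\Sigma$ forces at least $(n+1)^n-1$ initial facts. Their modules can nevertheless be computed in polynomial time if rules have a bounded number of universally quantified variables; otherwise module membership is ExpTime-complete. A restriction on proofs then gives modules, within the same time bounds, that are never larger and can be arbitrarily smaller than those of every correct uniform family. All our modules are depleting and preserve justifications.

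## 1 Introduction

Users of a large ontology $\mathcal T$ often need only a small part $\Sigma$ of its vocabulary. Module extraction gives them a subset $\mathcal M\subseteq\mathcal T$ that can stand in for $\mathcal T$ over $\Sigma$. An *inseparability relation* specifies what must be preserved, such as models, query answers, facts or atomic implications.

Minimal modules are hard to obtain. Already in $\mathcal{EL}$, recognising a module is undecidable for models (Konev et al. 2013) and ExpTime-hard for concept inclusions (Lutz and Wolter 2010). Methods based on uniform interpolation or SAT solving find small, sometimes minimal, modules for particular description logics (DLs), but have no polynomial time guarantee (Koopmann and Chen 2020; Yang, Ma and Bidoit 2023; Yang et al. 2023). Tractable methods for expressive languages, such as syntactic locality (Cuenca Grau et al. 2008), settle for approximations.

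Armas Romero et al. (2015; 2016) gave a general framework for such approximations. A *module setting* turns $\mathcal T$ into a datalog program and supplies initial and relevant facts. The module collects the rules used in proofs of relevant facts. For each inseparability relation they give a family of settings whose modules are *(i)* inseparable from $\mathcal T$, *(ii)* depleting, *(iii)* justification-preserving, and *(iv)* computable in polynomial time when the number of variables per rule is bounded.

These families are *uniform*: they do not inspect the shape of the rules. The families for implications and classification are also *optimal*, in that no correct uniform family ever does better (Armas Romero et al. 2015, Theorem 21). Those for facts and queries, which matter when an ontology is used with data, are not. To show this for facts, the authors exhibit a better family, which they set aside because of its exponential size. They do not determine whether an optimal family exists. As we recall it, the journal version gives a similar refinement for queries and conjectures that optimal families, if there are any, must be exponential. Our proofs do not depend on that version.

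In this paper we settle both existence and size. We prove that optimal uniform families exist for fact and for query inseparability, also in the presence of constants (Theorem 6). Existence is not automatic: it fails when the consequences to be preserved are $\mathcal{EL}$ concept inclusions (Theorem 7). Optimal settings must be exponential in the arity of $\Sigma$, even for constant-free ontologies (Theorem 8). This does not cost property *(iv)*, because the settings never have to be built in full (Theorem 13).

We then go below the optimum of the framework. *Direct modules* retain properties *(i)–(iv)* and can have one rule where every correct uniform family returns the whole ontology (Theorem 10). On constant-free datalog ontologies they are the least modules given by any method, based on settings or not, that is stable under adding rules and merging predicates outside $\Sigma$ (Theorem 12).

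Several ingredients are due to others. Our setting for facts is essentially the exponential one of Armas Romero et al. (2015); what is new there is its optimality and tractability. Critical ABoxes come from Marnette (2009), and removing one fact from a complete structure is a basic homomorphism duality (Nešetřil and Tardif 2000). Reading an ABox as a rule body is familiar from uniform containment of datalog programs (Sagiv 1988). Cutting derivations at $\Sigma$-symbols has counterparts in the DL methods cited above.

The appendix contains the proofs.

## 2 Preliminaries

**Ontologies and Queries.** A *rule* is a function-free sentence $\varphi(\mathbf x)\to\exists\mathbf y.\bigvee_{i=1}^n\psi_i(\mathbf x,\mathbf y)$, where $\varphi$ and the $\psi_i$ are conjunctions of atoms. The variables $\mathbf x$ are universally quantified and all occur in $\varphi$ (*safety*). Bodies may be empty and constants are allowed. An empty head is written $\bot$ and is regarded as having the single head atom $\bot$, which occurs nowhere else in rules.

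A *TBox* is a finite set of rules that share no existential variables. Its *parameters* are its constants and existential variables. A *signature* $\Sigma$ is a finite set of predicates other than $\bot$. Equality and $\top$, if used, are axiomatised as ordinary predicates and do not belong to $\Sigma$.

A *fact* is a function-free ground atom, and a $\Sigma$*-ABox* is a finite set of $\Sigma$-facts. We write $\mathsf{Crit}(C)$ for the set of all $\Sigma$-atoms with arguments in $C$. An $\mathsf f$*-query* is a $\Sigma$-fact or $\bot$. A $\mathsf q$*-query* is a Boolean positive existential query over $\Sigma$, or $\bot$.

**Datalog.** A rule is *datalog* if it has one head atom and no existential variables. A *proof* in $\mathcal P\cup\mathcal A$, for a datalog program $\mathcal P$ and a set of facts $\mathcal A$, is a finite tree labelled with facts. Each node is of one of two kinds:

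- an *input node* is a leaf with label in $\mathcal A$;
- a *rule node* carries a ground instance of a rule of $\mathcal P$, whose head is the node's label and whose body is the set of labels of its children.

The *materialisation* is the set of facts that have a proof.

**Inseparability Relations & Modules.** For $z\in\{\mathsf f,\mathsf q\}$, we write $\mathcal T\equiv^z_\Sigma\mathcal T'$ if $\mathcal T\cup\mathcal A$ and $\mathcal T'\cup\mathcal A$ entail the same $z$-queries for every $\Sigma$-ABox $\mathcal A$. We write $\mathcal T\equiv^{\mathsf m}_\Sigma\mathcal T'$ if the models of the two TBoxes have the same $\Sigma$-reducts.

A subset $\mathcal M\subseteq\mathcal T$ is a $z$*-module* if $\mathcal M\equiv^z_\Sigma\mathcal T$, and is *depleting* if also $\mathcal T\setminus\mathcal M\equiv^z_\Sigma\emptyset$. A *justification* for $(\mathcal A,q)$ is a minimal $\mathcal J\subseteq\mathcal T$ with $\mathcal J\cup\mathcal A\models q$. A $z$-module *preserves justifications* if it contains all of them, for all $\Sigma$-ABoxes and $z$-queries.

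**Module Settings.** The next two definitions are those of Armas Romero et al. (2015), extended to TBoxes with constants.

**Definition 1.** A *module setting* for $\mathcal T$ and $\Sigma$ is a triple $\chi=\langle\theta,\mathcal A_0,\mathcal A_r\rangle$. Here $\theta$ maps the parameters of $\mathcal T$ to constants, $\mathcal A_0$ is a $\Sigma$-ABox of *initial* facts, and $\mathcal A_r$ is a finite set of *relevant* facts, which may include $\bot$.

The program $\mathcal P^\chi$ contains $\varphi\theta\to\alpha\theta$ for each rule $r\in\mathcal T$ with body $\varphi$ and each head atom $\alpha$ of $r$. A proof *uses* $r$ if it applies one of these datalog rules. The module $\mathcal M^\chi$ consists of the rules used in proofs of relevant facts in $\mathcal P^\chi\cup\mathcal A_0$. ⋄

**Definition 2.** A *family* $\Psi$ assigns a setting $\Psi(\mathcal T,\Sigma)$ to each $\mathcal T$ and $\Sigma$. It is *uniform* if this setting depends only on $\Sigma$ and the parameters of $\mathcal T$. It is $z$*-admissible* if $\mathcal M^{\Psi(\mathcal T,\Sigma)}$ is always a $z$-module of $\mathcal T$. A uniform $z$-admissible family $\Psi$ is $z$*-optimal* if $\mathcal M^{\Psi(\mathcal T,\Sigma)}\subseteq\mathcal M^{\Psi'(\mathcal T,\Sigma)}$ for all $\mathcal T$, $\Sigma$ and all uniform $z$-admissible $\Psi'$. ⋄

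## 3 Optimal Module Extraction

Throughout this section, $z\in\{\mathsf f,\mathsf q\}$, $\Sigma$ is a signature, and $\mathcal T$ is a TBox with constants $K$ and existential variables $Y$. The substitution $\theta_0$ fixes $K$ and maps each $y\in Y$ to a new *Skolem constant* $c_y$. We write $\mathcal P$ for the program of $\mathcal T$ under $\theta_0$, and $*$ for one more new constant.

### 3.1 Overview and Main Intuitions

Our running example is the TBox $\mathcal T_k$ in Figure 1.

| | Rule | DL axiom |
|---|---|---|
| $(r_i)$ | $\mathsf C_i(x)\to\exists y_i.[\mathsf R(x,y_i)\wedge\mathsf C_{i+1}(y_i)]$ | $\mathsf C_i\sqsubseteq\exists\mathsf R.\mathsf C_{i+1}$ |
| $(r'_i)$ | $\mathsf R(x,y)\wedge\mathsf C_{i+1}(y)\to\mathsf C_i(x)$ | $\exists\mathsf R.\mathsf C_{i+1}\sqsubseteq\mathsf C_i$ |
| $(r_{\mathsf B})$ | $\mathsf C_0(x)\to\mathsf B(x)$ | $\mathsf C_0\sqsubseteq\mathsf B$ |

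*Figure 1: The TBox $\mathcal T_k$, where $0\le i<k$.*

For $\Sigma=\{\mathsf C_0\}$, the empty set is a module. The original settings for facts and queries, however, make $\mathsf C_0(*)$ both initial and relevant. This fact can be rederived by unfolding and refolding the definitions, so all $2k$ rules $r_i,r'_i$ are extracted. The remedy is to seek a proof of a fact from an ABox that contains everything *except* that fact.

The difficulty is to show that no setting does better. The known optimality proof maps one setting homomorphically into every competitor, and that method fails here. For $\Sigma=\{\mathsf R\}$, our setting for facts seeks $\mathsf R(a,a)$ from
$$\{\mathsf R(a,*),\ \mathsf R(*,a),\ \mathsf R(*,*)\}.$$
A competitor may replace this part by
$$\{\mathsf R(a,e),\ \mathsf R(e,a),\ \mathsf R(e,*),\ \mathsf R(*,e),\ \mathsf R(*,*)\}.$$
A program that derives $\mathsf R(a,a)$ from the first ABox derives $\mathsf R(e,e)$, and then $\mathsf R(a,a)$, from the second. The competitor is thus admissible. Yet it receives no homomorphism, since $a$ has no neighbour with a loop.

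We therefore map into the competitor's *materialisation*, which depends on $\mathcal T$. Given a proof of one of our relevant facts that uses a rule $r$, we proceed in three steps:

1. Summarise the proof in a small *test* TBox with the same parameters as $\mathcal T$.
2. Conclude from uniformity and admissibility that the competitor derives a relevant fact with the test.
3. Show that $\mathcal T$ can reproduce the last inference of that derivation by a proof that uses $r$.

### 3.2 The Canonical Settings

The relevant facts of our settings are of three kinds.

**Definition 3.** The *goals* are as follows.

- The *closed* goals are $\bot$ and the $\Sigma$-facts over $K\cup\{c_y\mid y\in Y\}$.
- There is one *open* goal for each $\Sigma$-atom, up to variable renaming, that has at least one variable and no constants outside $K$. It is obtained by replacing the variables with distinct new constants, which are *private* to this goal.
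- The *mixed* goals are the $\Sigma$-facts over $K\cup\{*\}\cup\{c_y\mid y\in Y\}$ that contain both $*$ and a Skolem constant.

The set $G_{\mathsf q}$ consists of all goals, and $G_{\mathsf f}$ of those without Skolem constants. ⋄

Let $\mathsf{priv}(\gamma)$ be the set of private constants of a goal $\gamma$. It is empty unless $\gamma$ is open.

**Definition 4.** For each goal $\gamma$, let
$$\mathcal D_\gamma=\mathsf{Crit}(K\cup\{*\}\cup\mathsf{priv}(\gamma))\setminus\{\gamma\}.$$
The *canonical setting* is $\omega_z=\langle\theta_0,\ \bigcup_{\gamma\in G_z}\mathcal D_\gamma,\ G_z\rangle$. The uniform family of these settings is $\Omega^z$. ⋄

For $\mathcal T_k$ and $\Sigma=\{\mathsf C_0\}$, the only initial fact is $\mathsf C_0(*)$. No goal can be derived from it, so both canonical modules are empty.

**Theorem 5.** *$\mathcal M^{\omega_z}$ is a depleting $z$-module of $\mathcal T$ that preserves justifications.*

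### 3.3 Optimality

The following is our main result.

**Theorem 6.** *$\Omega^z$ is $z$-optimal for $z\in\{\mathsf f,\mathsf q\}$.*

The proof needs a competitor to be admissible only for conjunctive queries, and only on disjunction-free TBoxes with at most four rules and the same parameters as $\mathcal T$. The theorem therefore also holds if all TBoxes are required to be constant-free, as in the original paper. Likewise, $\Omega^{\mathsf q}$ remains optimal if only conjunctive queries have to be preserved.

Not every inseparability relation has an optimal family. Write $\mathcal T\equiv^{\mathsf e}_\Sigma\mathcal T'$ if the two TBoxes, which are still arbitrary sets of rules, entail the same $\mathcal{EL}$ concept inclusions over $\Sigma$. Definition 2 applies to $\mathsf e$ unchanged.

**Theorem 7.** *There is no $\mathsf e$-optimal family.*

### 3.4 Size of Optimal Settings

When $\Sigma$ has bounded arity, as in DLs, $\omega_z$ has polynomial size. In general it is exponential. The example in Section 3.1 shows that optimal settings are not unique even up to homomorphisms, but none of them avoids this growth.

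**Theorem 8.** *Let $\Psi$ be $z$-optimal, let $\mathcal T$ be constant-free, and let $\Sigma$ contain a predicate $\mathsf B$ of arity $n\ge2$. Then the initial ABox of $\Psi(\mathcal T,\Sigma)$ has at least $(n+1)^n-1$ facts and at least $2^{n/2}$ constants.*

For $\Sigma=\{\mathsf B\}$ and $K=Y=\emptyset$, there are at most $n^n$ open goals, so $\omega_z$ has at most $(n+1)^{2n}$ initial facts. In this case the least size of an optimal setting is $2^{\Theta(n\log n)}$.

### 3.5 Direct Modules

Consider $\mathcal T_k$ again, now with $\Sigma=\{\mathsf C_0,\mathsf B\}$. A proof of the open goal $\mathsf B(a)$ can rederive the initial fact $\mathsf C_0(a)$ before applying $r_{\mathsf B}$. Hence $\mathcal M^{\omega_z}=\mathcal T_k$, and by Theorem 6 *every* uniform admissible family returns all $2k+1$ rules. To do better, we restrict the proofs that count.

**Definition 9.** A fact is *named* if it is a $\Sigma$-fact without Skolem constants. A proof is *direct* if no rule node other than the root has a named label. The *direct module* $\mathcal N^z$ consists of the rules used in a direct proof of some $\gamma\in G_z$ in $\mathcal P\cup\mathcal D_\gamma$. ⋄

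In the example, $\mathcal N^z=\{r_{\mathsf B}\}$ for every $k$.

**Theorem 10.** *$\mathcal N^z$ is a depleting $z$-module of $\mathcal T$ that preserves justifications, and $\mathcal N^z\subseteq\mathcal M^{\omega_z}$. If $\mathcal T$ has no constants and no existential variables, then also $\mathcal N^{\mathsf f}\equiv^{\mathsf m}_\Sigma\mathcal T$.*

On datalog TBoxes, direct modules are optimal in a sense that makes no reference to settings.

**Definition 11.** An *extractor* $X$ assigns an $\mathsf f$-module $X(\mathcal T,\Sigma)$ to each constant-free datalog TBox $\mathcal T$ and signature $\Sigma$. A *merging* is an arity-preserving map $g$ on predicates that fixes $\bot$ and the members of $\Sigma$, and sends all other predicates outside $\Sigma\cup\{\bot\}$. The extractor is *stable* if, for every merging $g$,
$$g(\mathcal T')\subseteq\mathcal T\quad\text{implies}\quad g(X(\mathcal T',\Sigma))\subseteq X(\mathcal T,\Sigma).\qquad ⋄$$

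Stability says that an extracted rule stays in the module when rules are added or auxiliary predicates are identified.

**Theorem 12.** *On constant-free datalog TBoxes, $\mathcal N^{\mathsf f}$ is a stable extractor, and $\mathcal N^{\mathsf f}\subseteq X(\mathcal T,\Sigma)$ for every stable extractor $X$.*

### 3.6 Complexity of Module Extraction

Theorem 8 concerns settings that are chosen without looking at the rules. Once $\mathcal T$ is known, only goals that match a rule head and initial facts that match a body atom matter. This gives tractability under the same assumption as in Theorem 18 of Armas Romero et al. (2015).

**Theorem 13.** *For each fixed $m$, the modules $\mathcal M^{\omega_z}$ and $\mathcal N^z$ can be computed in polynomial time for TBoxes with at most $m$ universally quantified variables per rule, whatever the arities. Without this bound, deciding membership in either module is ExpTime-complete. Hardness holds for constant-free datalog TBoxes and a fixed $\Sigma$ of two unary predicates.*

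All $z$-optimal families yield the same modules, so the lower bound applies to each of them.

## 4 Conclusion and Future Work

Fact and query inseparability have optimal uniform families of module settings. These are exponential in the arity of the signature, yet their modules are tractable under the usual bound on variables. Direct modules improve on every uniform admissible family within the same complexity bounds.

Our modules need not be minimal, and we have not measured the savings on real ontologies. Besides such an evaluation, two problems remain: to characterise the query languages that have optimal families, and to extend Theorem 12 to existential and disjunctive rules.

## A Mapping Proofs between Settings

**Lemma 14.** *Let $\chi=\langle\theta,\mathcal A_0,\mathcal A_r\rangle$ be a setting for $\mathcal T$, and let $\mathsf{Mat}$ be the materialisation of $\mathcal P^\chi\cup\mathcal A_0$. Let $h$ be a map on constants with $h(p\theta_0)=p\theta$ for all $p\in K\cup Y$, and let $h(\mathcal E)\subseteq\mathsf{Mat}$. If $\delta$ has a proof in $\mathcal P\cup\mathcal E$ that uses $r$, then $h(\delta)$ has a proof in $\mathcal P^\chi\cup\mathcal A_0$ that uses $r$.*

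*Proof.* Apply $h$ to the proof. Each instance of a rule of $\mathcal P$ becomes an instance of the corresponding rule of $\mathcal P^\chi$. Each input node now has a label in $\mathsf{Mat}$; replace it by a proof of that label. ∎

Put $\mathcal E_\gamma=\mathcal D_\gamma\cup\mathcal D_\bot$. This equals $\mathcal D_\gamma$ if $\gamma$ is open, and $\mathcal D_\bot=\mathsf{Crit}(K\cup\{*\})$ otherwise.

**Lemma 15.** *A rule $r$ is in $\mathcal M^{\omega_z}$ iff some $\gamma\in G_z$ has a proof in $\mathcal P\cup\mathcal E_\gamma$ that uses $r$.*

*Proof.* All facts of $\mathcal E_\gamma$ are initial, which gives one direction. For the other, take a proof of $\gamma$ from the initial facts and send the private constants of all other goals to $*$. This fixes $\gamma$ and $\mathcal P$, and maps every other $\mathcal D_{\gamma'}$ into $\mathcal D_\bot$. ∎

## B Inseparability, Depletingness and Justifications

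Let $\mathcal J\subseteq\mathcal T$ be a justification for $(\mathcal A,q)$, where $\mathcal A$ is a $\Sigma$-ABox and $q$ is a $z$-query. Let $\mathsf{sk}$ denote Skolemisation, which replaces each existential variable $y$ by a term $f_y(\mathbf x)$. We work over the Herbrand universe generated by these function symbols from a finite nonempty set of constants that includes $K$ and the constants of $\mathcal A$ and $q$.

Let $\Pi$ contain $\varphi\to\alpha$ for each ground instance of a rule of $\mathsf{sk}(\mathcal J)$ with body $\varphi$ and each of its head atoms $\alpha$. Proofs over $\Pi$ are defined as before, and the *named* atoms are the function-free $\Sigma$-atoms. An atom is *visible* if it is named, if it is $\bot$, or if $z=\mathsf q$ and it is a $\Sigma$-atom.

**Lemma 16.** *For each $r\in\mathcal J$ there are a $\Sigma$-ABox $\mathcal A'$, all of whose facts have proofs in $\Pi\cup\mathcal A$, and a visible atom $\delta\notin\mathcal A'$ that has a direct proof in $\Pi\cup\mathcal A'$ using $r$.*

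*Proof.* By minimality of $\mathcal J$, and because $\neg q$ is universal, $\mathsf{sk}(\mathcal J\setminus\{r\})\cup\mathcal A$ has a Herbrand model $I$ in which $q$ is false. Intersecting $I$ with the set of atoms provable in $\Pi\cup\mathcal A$ preserves these properties, so assume that every atom of $I$ is provable. Let $\mathcal A'\supseteq\mathcal A$ be the finite set of named atoms in $I$. Suppose that no $\delta$ as claimed exists.

Let $H$ consist of $\mathcal A'$ and all atoms that are neither named nor $\bot$ and have a direct proof in $\Pi\cup\mathcal A'$. Let $H_r$ be the set of atoms in $H\setminus\mathcal A'$ that have such a proof using $r$. Put
$$I'=(I\cap H)\cup H_r.$$
By our supposition, $H_r$ contains no visible atom. All visible atoms of $I'$ thus lie in $I$, so $q$ is false in $I'$. Also $\mathcal A\subseteq\mathcal A'\subseteq I'$.

Consider a ground instance of a rule of $\mathsf{sk}(\mathcal J)$ with body contained in $I'$. As $I'\subseteq H$, each of its head atoms has a direct proof that ends with this instance. There are two cases.

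- The instance comes from $r$, or its body meets $H_r$. Then each head atom has a direct proof using $r$. By our supposition the head is not $\bot$, and its named atoms lie in $\mathcal A'$. Its other atoms lie in $H_r$. So the head holds in $I'$.
- Otherwise the instance comes from $\mathcal J\setminus\{r\}$ and its body lies in $I$. Some disjunct of the head is then contained in $I$. Its named atoms lie in $\mathcal A'$ and its other atoms in $H$, so it is contained in $I\cap H$.

Hence $I'$ is a model of $\mathcal J\cup\mathcal A$ in which $q$ is false, a contradiction. ∎

**Proof of Theorems 5 and 10.** The inclusion $\mathcal N^z\subseteq\mathcal M^{\omega_z}$ follows from the definitions.

*Justifications.* Let $r\in\mathcal J$, and take $\mathcal A'$ and $\delta$ from Lemma 16. Define a map $h$ on ground terms as follows:

- $h$ fixes $K$ and sends each term $f_y(\mathbf t)$ to $c_y$;
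- if $\delta$ is named and has constants outside $K$, then $h$ sends these bijectively to the private constants of the open goal of the same shape;
- $h$ sends all remaining constants to $*$.

Then $\gamma=h(\delta)$ belongs to $G_z$, and $h(\mathcal A')\subseteq\mathsf{Crit}(K\cup\{*\}\cup\mathsf{priv}(\gamma))$. If $\delta$ is named, it is the only named atom with image $\gamma$. If not, $\gamma$ is $\bot$ or contains a Skolem constant. In both cases $\gamma\notin h(\mathcal A')$, and so $h(\mathcal A')\subseteq\mathcal D_\gamma$.

The map $h$ takes rules of $\Pi$ to instances of the corresponding rules of $\mathcal P$. It takes atoms that are not named to facts that are not named. The image of the proof of $\delta$ is therefore a direct proof of $\gamma$ in $\mathcal P\cup\mathcal D_\gamma$ that uses $r$. Thus $\mathcal J\subseteq\mathcal N^z$.

*Inseparability and depletingness.* Let $\mathcal N^z\subseteq\mathcal M\subseteq\mathcal T$. If $\mathcal T\cup\mathcal A\models q$, then $(\mathcal A,q)$ has a justification, which lies in $\mathcal M$. So $\mathcal M$ is a $z$-module. If $(\mathcal T\setminus\mathcal M)\cup\mathcal A\models q$, then some justification lies in both $\mathcal T\setminus\mathcal M$ and $\mathcal M$. It is empty, so $\mathcal A\models q$.

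*Model inseparability.* Let $K=Y=\emptyset$. Every model of $\mathcal T$ is a model of $\mathcal N^{\mathsf f}$. Conversely, let $I$ be a model of $\mathcal N^{\mathsf f}$, viewed as a set of facts over its domain. Let $\mathcal A'$ be its possibly infinite $\Sigma$-reduct. Let $H$ consist of $\mathcal A'$ and the non-$\Sigma$-facts, other than $\bot$, that have a direct proof in $\mathcal P\cup\mathcal A'$.

Call a direct proof in $\mathcal P\cup\mathcal A'$ *essential* if its root is $\bot$ or a $\Sigma$-fact outside $\mathcal A'$. The map $h$ above shows that essential proofs use only rules of $\mathcal N^{\mathsf f}$. Let $V$ be the set of facts in $H\setminus\mathcal A'$ that occur in essential proofs, and put $I'=H\setminus(V\setminus I)$. The $\Sigma$-reduct of $I'$ is $\mathcal A'$.

Take a ground instance of a rule $s\in\mathcal T$ with body in $I'$. Suppose that one of its head atoms is $\bot$, a $\Sigma$-fact outside $\mathcal A'$, or a member of $V$. Build a direct proof of that atom ending with this instance, and in the last case substitute it into an essential proof. This shows that the instance occurs in an essential proof. Hence $s\in\mathcal N^{\mathsf f}$, and the body lies in $(\mathcal A'\cup V)\cap I'\subseteq I$. Some disjunct of the head therefore lies in $I$, and so in $I\cap H\subseteq I'$.

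If there is no such head atom, all head atoms lie in $H\setminus V\subseteq I'$. Thus $I'\models\mathcal T$. ∎

## C Optimality

Let $\Psi$ be uniform and $z$-admissible, and let $\chi=\Psi(\mathcal T,\Sigma)=\langle\theta,\mathcal A_0,\mathcal A_r\rangle$. A *test* is a TBox $\mathcal U$ with constants in $K$ and existential variables in $Y$. We write $\mathcal U\theta$ for its program under $\theta$. A rule $s\in\mathcal U$ is *needed* if, for some $\Sigma$-ABox $\mathcal A$ and $z$-query $q$, we have $\mathcal U\cup\mathcal A\models q$ but $(\mathcal U\setminus\{s\})\cup\mathcal A\not\models q$.

**Lemma 17.** *If $s$ is needed in a test $\mathcal U$, then some fact of $\mathcal A_r$ has a proof in $\mathcal U\theta\cup\mathcal A_0$ that uses $s$.*

*Proof.* *Pad* $\mathcal U$ with the rule
$$\mathsf Z\wedge\bigwedge_{\mathsf A\in\Sigma}\mathsf A(x,\dots,x)\to\exists\mathbf y.\mathsf Z'(\mathbf y,\mathbf k).$$
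Here $\mathsf Z$ and $\mathsf Z'$ are new predicates, $\mathbf y$ lists the variables of $Y$ absent from $\mathcal U$, and $\mathbf k$ lists $K$. The padded TBox mentions all of $\Sigma$ and has the same parameters as $\mathcal T$, so $\Psi$ assigns $\chi$ to it.

The new rule is satisfied by making $\mathsf Z$ false. Hence $s$ is still needed, and belongs to the module by admissibility. The new rule occurs in no proof, since $\mathsf Z$ cannot be derived. ∎

**Proof of Theorem 6.** The family $\Omega^z$ is uniform, and it is admissible by Theorem 5. Let $r\in\mathcal M^{\omega_z}$. By Lemma 15, some $\gamma\in G_z$ has a proof in $\mathcal P\cup\mathcal E_\gamma$ that uses $r$.

Let $\mathsf{Mat}$ be the materialisation of $\mathcal P^\chi\cup\mathcal A_0$. All maps $h$ below satisfy $h(p\theta_0)=p\theta$ for $p\in K\cup Y$, so we specify them only on $*$ and private constants. Lemma 14 gives
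$$h(\mathcal E_\gamma)\subseteq\mathsf{Mat}\quad\Longrightarrow\quad h(\gamma)\in\mathsf{Mat}.\tag{1}$$
By the same lemma, $r\in\mathcal M^\chi$ follows once we find $h$ with
$$h(\mathcal E_\gamma)\subseteq\mathsf{Mat}\quad\text{and}\quad h(\gamma)\in\mathcal A_r.\tag{2}$$

Call a constant $e$ *full* in a set $S$ of facts if $\mathsf{Crit}(K\theta\cup\{e\})\subseteq S$. The rule $\bigwedge\mathsf{Crit}(K\cup\{x\})\to\bot$ is needed in the test consisting of it alone, as witnessed by $\mathcal D_\bot$ and $\bot$. By Lemma 17, $\bot\in\mathcal A_r$ and some $e_0$ is full in $\mathcal A_0$. In particular,
$$\mathsf{Crit}(K\theta)\subseteq\mathsf{Mat}.\tag{3}$$

*Case 1: $\gamma$ is closed.* Put $h(*)=e_0$, so that $h(\mathcal E_\gamma)\subseteq\mathcal A_0$. If $\gamma=\bot$, then (2) holds.

Otherwise let $\alpha(\mathbf y)$ result from $\gamma$ by replacing each $c_y$ with $y$. Consider the test whose only rule has empty body and head $\exists\mathbf y.\alpha(\mathbf y)$. This rule is needed, as witnessed by the empty ABox and its own head, which is a fact when $z=\mathsf f$. It derives only $\alpha\theta=h(\gamma)$, so $h(\gamma)\in\mathcal A_r$ by Lemma 17.

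*Case 2: $\gamma$ is open.* Here $\mathcal E_\gamma=\mathcal D_\gamma$. Let $s_\gamma$ be the rule $\bigwedge\mathcal D_\gamma\to\gamma$, with $*$ and the private constants read as variables. It is safe: $\gamma$ has a proof from $\mathcal D_\gamma$ and $\mathcal P$ has no private constants, so each private constant of $\gamma$ occurs in $\mathcal D_\gamma$.

Since $\gamma\notin\mathcal D_\gamma$, the rule is needed in $\{s_\gamma\}$. By Lemma 17, some relevant fact has a proof in $\{s_\gamma\theta\}\cup\mathcal A_0$ whose root is a rule node. By (1), $\mathsf{Mat}$ is closed under $s_\gamma\theta$, so all labels of this proof lie in $\mathsf{Mat}$. The instance applied at the root is a map $h$ satisfying (2).

*Case 3: $\gamma$ is mixed.* Here $z=\mathsf q$. Write $\gamma=\alpha(*,\mathbf y\theta_0)$, where $\mathbf y$ is a nonempty tuple of distinct variables from $Y$ and $\alpha(x,\mathbf u)$ is an atom containing all of $x,\mathbf u$ and no constants outside $K$. Let $\mathsf B$ be its predicate. We write $\alpha^\theta$ for $\alpha$ with $\theta$ applied to its constants, and likewise for other formulas. By (1),
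$$e\text{ full in }\mathsf{Mat}\quad\Longrightarrow\quad\alpha^\theta(e,\mathbf y\theta)\in\mathsf{Mat}.\tag{4}$$
To obtain (2), we must find such an $e$ with $\alpha^\theta(e,\mathbf y\theta)\in\mathcal A_r$.

Let $\varphi(x)$ be the conjunction of those atoms of $\mathsf{Crit}(K\cup\{x\})$ that contain $x$. By (3), a constant $e$ is full in a set $S\supseteq\mathsf{Mat}$ iff $\varphi^\theta(e)\subseteq S$. With a new predicate $\mathsf W$, let $\mathcal U$ be the test
$$
\begin{aligned}
s_0:&\quad\to\exists\mathbf y.\mathsf W(\mathbf y),\\
s_1:&\quad\varphi(x)\wedge\mathsf W(\mathbf u)\to\alpha(x,\mathbf u),\\
s_2:&\quad\mathsf W(\mathbf u)\to\beta(\mathbf u).
\end{aligned}
$$
If $K=\emptyset$, we omit $s_2$ and every mention of $\beta$, and put $S=\mathsf{Mat}$. Otherwise $\beta$ is a $\mathsf B$-atom over $K$ and $\mathbf u$ with at least one variable, chosen so that $S=\mathsf{Mat}\cup\{\beta^\theta(\mathbf y\theta)\}$ has the same full constants as $\mathsf{Mat}$.

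Such a $\beta$ exists. Pick $o\in K$ and try $\beta=\alpha(o,\mathbf u)$. Suppose that the resulting fact $\delta$ makes a new constant $e$ full. Then $\delta$ is the only member of $\mathsf{Crit}(K\theta\cup\{e\})$ missing from $\mathsf{Mat}$. By (3), $e\notin K\theta$ and $e$ occurs in $\delta$, so $e=y_j\theta$ for some $j$. The fact $\mathsf B(e,\dots,e)$ differs from $\delta$, which contains $o\theta$, and hence already lies in $\mathsf{Mat}$. We then take $\beta=\mathsf B(u_j,\dots,u_j)$ instead.

We claim that $s_1$ is needed. For distinct new constants $a,b$, let
$$\mathcal A=\varphi(a)\cup\varphi(b),\qquad q=\exists\mathbf u.[\alpha(a,\mathbf u)\wedge\alpha(b,\mathbf u)\wedge\beta(\mathbf u)].$$
Clearly $\mathcal U\cup\mathcal A\models q$. For distinct new elements $\mathbf d$, the set $\mathcal A\cup\{\mathsf W(\mathbf d),\beta(\mathbf d)\}$ is a model of $(\mathcal U\setminus\{s_1\})\cup\mathcal A$. In it, the first atom of $q$ forces $\mathbf u$ into $K\cup\{a\}$, and the second forces it into $K\cup\{b\}$. So a match sends $\mathbf u$ into $K$. This is impossible if $K=\emptyset$. Otherwise it sends $\beta$ to a fact over $K$, and the model has no such fact. The claim follows.

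By Lemma 17, some relevant fact has a proof in $\mathcal U\theta\cup\mathcal A_0$ that uses $s_1$. Proofs that end with $s_0$ or $s_2$ cannot use $s_1$, so this proof ends with $s_1$.

By (4) and the choice of $\beta$, the set $S\cup\{\mathsf W(\mathbf y\theta)\}$ is closed under $\mathcal U\theta$. It contains $\mathcal A_0$, and hence all labels of the proof. The root is therefore $\alpha^\theta(e,\mathbf y\theta)$ for some $e$ that is full in $S$, and so in $\mathsf{Mat}$. Setting $h(*)=e$ gives (2). ∎

**Proof of Theorem 7.** Let $\Sigma=\{\mathsf A,\mathsf R\}$, with $\mathsf A$ unary and $\mathsf R$ binary. A TBox entails an $\mathcal{EL}$ inclusion $C\sqsubseteq D$ iff, together with the tree-shaped ABox $\mathcal A_C$ of $C$, it entails the conjunctive query stating that the root satisfies $D$. In particular, $\Omega^{\mathsf q}$ is $\mathsf e$-admissible.

For $p\ge1$, let $\mathcal C_p$ be a directed $\mathsf R$-cycle of length $p$ with $\mathsf A$ at every element. For this $\Sigma$ and constant-free TBoxes, let $\Psi_p$ use $\theta_0$ and the initial ABox $\mathcal C_p$. Its relevant facts are $\bot$ and all $\Sigma$-facts over the cycle and the Skolem constants. On other inputs let $\Psi_p$ agree with $\Omega^{\mathsf q}$.

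The uniform family $\Psi_p$ is $\mathsf e$-admissible. Indeed, by Lemma 16, each rule of a justification for $C\sqsubseteq D$ is used in a proof of $\bot$ or of a $\Sigma$-atom in $\Pi\cup\mathcal A_C$. Map the constants into $\mathcal C_p$ according to their depth in the tree modulo $p$, and map each $f_y(\mathbf t)$ to $c_y$. The result is a proof of a relevant fact.

Suppose that $\Psi$ is $\mathsf e$-optimal, and let $\langle\theta,\mathcal A_0,\mathcal A_r\rangle$ be its setting for $\Sigma$ and TBoxes without parameters. For each $j\ge1$, the rule
$$\mathsf R(x_0,x_1)\wedge\dots\wedge\mathsf R(x_{j-1},x_j)\to\bot$$
entails the non-tautological inclusion $(\exists\mathsf R.)^j\top\sqsubseteq\mathsf A$. As in Lemma 17, it follows that $\bot\in\mathcal A_r$ and that $\mathcal A_0$ has an $\mathsf R$-walk of length $j$. Being finite, $\mathcal A_0$ has a closed walk of some length $\ell\ge1$.

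Now pad the single rule
$$\mathsf R(x_1,x_2)\wedge\dots\wedge\mathsf R(x_\ell,x_1)\to\bot.$$
This rule is extracted by $\Psi$. It is not extracted by $\Psi_{\ell+1}$, since $\mathcal C_{\ell+1}$ has no closed walk of length $\ell$. This contradicts optimality. ∎

**Proof of Theorem 8.** Let $\Psi(\mathcal T,\Sigma)=\langle\theta,\mathcal A_0,\mathcal A_r\rangle$. We first show that no $\mathsf B$-fact lies in $\mathcal A_0\cap\mathcal A_r$. Otherwise $\Psi$ would extract the tautology $\mathsf B(\mathbf x)\to\mathsf B(\mathbf x)$ from the padded test consisting of that rule. The canonical setting does not extract it: the test derives nothing new, and for $K=\emptyset$ no goal with predicate $\mathsf B$ is initial. This would contradict optimality.

Let $\gamma$ be an open goal with predicate $\mathsf B$. Since $n\ge2$, each of its private constants occurs in $\mathcal D_\gamma$, so the rule $s_\gamma$ of Case 2 is safe. By Lemma 17 it derives a relevant $\mathsf B$-fact, which is not initial. Thus $\mathcal A_0$ is not closed under $s_\gamma$, and there is a map $h$ with
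$$h(\mathcal D_\gamma)\subseteq\mathcal A_0\quad\text{and}\quad h(\gamma)\notin\mathcal A_0.$$

This map is injective on $\mathsf{priv}(\gamma)\cup\{*\}$. Indeed, suppose that $h(u)=h(v)$ with $u\ne v$ and $u$ private. Replacing $u$ by $v$ in $\gamma$ would give a fact of $\mathcal D_\gamma$ with image $h(\gamma)$. Choosing $\gamma$ with $n$ private constants yields $|\mathcal A_0|\ge(n+1)^n-1$.

Next, there are $2^{n-1}-1$ open goals with predicate $\mathsf B$ and exactly two private constants. For each of them, $h(\mathsf{priv}(\gamma))$ is a pair of constants of $\mathcal A_0$ over which exactly one $\mathsf B$-fact is missing, namely $h(\gamma)$. The pattern of equal arguments in this fact determines $\gamma$, so different goals give different pairs. If $\mathcal A_0$ has $t$ constants, then $t\ge2$ and $t(t-1)/2\ge2^{n-1}-1$. Hence $t^2\ge2^n$. ∎

**Proof of Theorem 12.** For constant-free datalog TBoxes, the goals and the ABoxes $\mathcal D_\gamma$ depend only on $\Sigma$. A merging fixes them and takes direct proofs to direct proofs. Together with Theorem 10, this shows that $\mathcal N^{\mathsf f}$ is a stable extractor.

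Let $X$ be stable, and let $r$ be used in a direct proof of $\gamma\in G_{\mathsf f}$ in $\mathcal T\cup\mathcal D_\gamma$. By duplicating or dropping subproofs, while keeping a use of $r$, we may assume that each rule node has one child for each body atom of its rule.

For each rule node $v$ other than the root, take a new predicate $\mathsf Q_v$, and let $g(\mathsf Q_v)$ be the predicate of the label of $v$, with matching arity. That predicate is outside $\Sigma$, because the proof is direct and there are no Skolem constants. Extended by the identity, $g$ is therefore a merging.

Let $\mathcal T'$ contain, for each rule node $v$, a copy of its rule with two changes:

- the head predicate becomes $\mathsf Q_v$, unless $v$ is the root;
- the predicate of each body atom whose child is a rule node $w$ becomes $\mathsf Q_w$.

Then $g(\mathcal T')\subseteq\mathcal T$ and $\mathcal T'\cup\mathcal D_\gamma\models\gamma$. If the copy for any node is removed, the copies for its ancestors can never be applied. So the copy for the root is absent or never applied, and $\gamma\notin\mathcal D_\gamma$ is no longer entailed. Hence $X(\mathcal T',\Sigma)=\mathcal T'$, and stability gives $r\in X(\mathcal T,\Sigma)$. ∎

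## D Complexity

**Proof of Theorem 13.** *Upper bounds.* Let each rule have at most $m$ universally quantified variables, and put
$$C=K\cup\{c_y\mid y\in Y\}\cup\{*,a_1,\dots,a_m\}.$$
A goal whose proof uses a rule is an instance of a head in $\mathcal P$. It thus has at most $m$ private constants, which we rename into $a_1,\dots,a_m$. All such goals are found among the heads of the at most $|\mathcal P|\cdot|C|^m$ ground instances of $\mathcal P$ over $C$. By Lemma 15 they can be treated one at a time.

For a goal $\gamma$, all proofs in $\mathcal P\cup\mathcal E_\gamma$ use only constants from $C$. Membership in $\mathcal E_\gamma$ can be checked directly from the definition, without constructing that set. We proceed as follows:

1. Take the body atoms of ground instances that belong to $\mathcal E_\gamma$, and compute their closure under the ground instances.
2. Discard the instances whose bodies are not contained in this closure.
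3. Mark $\gamma$, and repeatedly mark the body atoms of every remaining instance with a marked head.

An instance occurs in a proof of $\gamma$ iff it remains and its head is marked. This yields $\mathcal M^{\omega_z}$.

For $\mathcal N^z$, use $\mathcal D_\gamma$ in place of $\mathcal E_\gamma$. Before step 1, replace every named head by a primed copy, and do the same to $\gamma$ if it is named. Primed facts occur in no body, so the proofs that use a rule now correspond exactly to the direct ones.

The running time is polynomial in the input size and $|C|^m$. It is thus polynomial for fixed $m$, and exponential in general.

*Lower bound.* It is ExpTime-hard to decide whether a $\bot$-free datalog program $\mathcal Q$, with facts given as rules with empty bodies, entails a nullary atom $\mathsf G$ (Dantsin et al. 2001). Writing constants in binary, we may assume that the only constants are $0$ and $1$.

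Let $\Sigma=\{\mathsf A,\mathsf B\}$ consist of two new unary predicates, and let $u,v$ be new variables. Build $\mathcal T$ from $\mathcal Q$ as follows:

- prefix the arguments of every atom with $u,v$;
- replace $0$ by $u$ and $1$ by $v$;
- add $\mathsf A(u)\wedge\mathsf B(v)$ to every body;
- finally, add the rule $r:\ \mathsf G(u,v)\to\mathsf B(u)$.

The only goal that matches a head is the open goal $\mathsf B(a)$, and
$$\mathcal E_{\mathsf B(a)}=\mathcal D_{\mathsf B(a)}=\{\mathsf A(a),\mathsf A(*),\mathsf B(*)\}.$$
Until $\mathsf B(a)$ is derived, every rule application has $v=*$. The facts with prefix $(a,*)$ derivable up to that point are exactly the copies of the consequences of $\mathcal Q$ under $0\mapsto a$, $1\mapsto *$.

Hence $\mathsf B(a)$ has a proof iff $\mathcal Q\models\mathsf G$. In that case, the copy of a proof of $\mathsf G$ followed by $r$ is a direct proof. So $r\in\mathcal N^z$ iff $r\in\mathcal M^{\omega_z}$ iff $\mathcal Q\models\mathsf G$. ∎
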